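# A SHORT PROOF OF CONSISTENCY FOR DIRICHLET PRIOR SIEVES IN FINITE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ishwaran and Zarepour (2002) proved that an $N$-component normal mixture with Dirichlet$(\alpha/N,\ldots,\alpha/N)$ weights has a strongly consistent posterior for the density when the data come from a finite normal mixture. We give a short, self-contained proof based on Dirichlet conjugacy and Hoeffding's inequality. It needs neither their tail condition on the variances nor their bound on the growth of $N$. It is enough that $N$ is eventually at least the true number of components and that these components lie in the support of the base measure. If the base measure also gives polynomially large mass to small balls around the true components, the same tools yield weak consistency for the mixing distribution.

*Key words and phrases:* Dirichlet prior, Hoeffding's inequality, identification, method of sieves, mixing distribution, posterior consistency.

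## 1. Introduction

A common Bayesian way to fit a normal mixture of unknown order is to use a large number $N$ of components with symmetric Dirichlet weights. Ishwaran and Zarepour (2002) studied this procedure as a method of sieves. Their central result, Theorem 6 of that paper, states that Dirichlet parameters equal to $\alpha/N$ give a posterior that is almost surely $\mathcal L_1$ consistent for the density. Our purpose is to give a simpler proof of this theorem.

The original proof verifies the two hypotheses of a general consistency theorem, Proposition 2 of Barron (1988). The first is a Kullback–Leibler support condition, checked by adding the probabilities of order $N^d$ configurations of gamma variables, where $d$ is the true number of components. The second asks that the random density be close to its own histogram. Following Roeder and Wasserman (1997), this is checked by controlling the derivatives of all $N$ components at once, which requires an exponential tail condition on the variances and $\log N/n\to0$.

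Other consistency proofs for normal mixtures also rest on general theorems, usually involving metric entropy or summable coverings. See Ghosal, Ghosh and Ramamoorthi (1999), Lijoi, Prünster and Walker (2005), Tokdar (2006) and Canale and De Blasi (2017). Recently, Bariletto and Walker (2026) removed several of the customary tail conditions for partly conjugate priors. Their mixtures have a single common variance and a prior that does not change with $n$, so their theorems do not include the one considered here.

Our proof counts components instead of controlling their smoothness. Repeated draws from the Dirichlet weights are very unlikely to be all distinct, so relatively few components carry almost all the mass. Every normal density, however narrow, is close to a step function with a fixed number of jumps. These two facts reduce the problem to Hoeffding's inequality for a finite family of sets. No general consistency theorem, entropy bound or Kullback–Leibler calculation is used, and the conditions on the variances and on $\log N/n$ disappear. The complete argument consists of Lemmas 1 and 2 and the proof of Theorem 1. The sources of its ingredients are given in Section 2 and Remark 1.

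### 1.1. Hierarchical description of the model

For $z=(\mu,\tau)$ in $\mathcal Y=\mathbb R\times(0,\infty)$, let $\phi_z$ be the normal density with mean $\mu$ and variance $\tau$. For a distribution $Q$ on $\mathcal Y$, put $f_Q=\int\phi_z\,dQ(z)$ and let $P_Q$ be the law with this density. The data $\mathbf X=(X_1,\ldots,X_n)$ are i.i.d. from $P_0=P_{Q_0}$, with density $f_0$, where

$$Q_0=\sum_{j=1}^d w_j\,\delta_{z_j}$$

has $d<\infty$ distinct atoms and positive weights. Fix $\alpha>0$. The Bayesian model is

$$
\begin{aligned}
(X_i\mid Q)&\overset{\rm iid}{\sim}P_Q,\qquad Q=\sum_{k=1}^N p_k\,\delta_{Z_k},\\
\mathbf p&\sim\text{Dirichlet}(\alpha/N,\ldots,\alpha/N),\\
Z_k&\overset{\rm iid}{\sim}H_n,
\end{aligned}\tag{1}
$$

with $\mathbf p$ independent of $\mathbf Z=(Z_1,\ldots,Z_N)$. Both $N$ and the base measure $H_n$ may depend on $n$.

Write $\mathbb P_n$ for probability under (1), $\Pi_n$ for the prior of $Q$, and $\Pi_n^*$ for its posterior. "Almost surely" always refers to the true law $P_0^\infty$ of the data. The base measure enters our results only through

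$$h_n(r)=\prod_{j=1}^d H_n\{z:|z-z_j|\le r\}.$$

### 1.2. Outline of paper

Section 2 records one property of Dirichlet weights and uses it to bound posterior probabilities. Section 3 proves consistency for the density (Theorem 1). Section 3.1 is a supplement on the mixing distribution (Theorem 2), under a stronger assumption on $h_n$. Its proofs are in the Appendix and are not needed for Theorem 1.

## 2. Dirichlet Priors and Distinct Labels

Given $(\mathbf p,\mathbf Z)$, draw labels $K_1,K_2,\ldots$ independently from $\mathbf p$. Let $D_m$ be the event that $K_1,\ldots,K_m$ are distinct. The following lemma is a form of the usual conjugacy of the Dirichlet distribution (Ferguson (1973), Pitman (1996)).

**Lemma 1.** *For every $m\ge1$,*

$$\mathbb P_n(D_m)=\prod_{i=0}^{m-1}\frac{\alpha(1-i/N)}{\alpha+i}\le\frac{\alpha^{m-1}}{(m-1)!}.\tag{2}$$

*If $m\le N$, the conditional law of $(Q,Z_{K_1},\ldots,Z_{K_m})$ given $D_m$ is the unconditional law of*

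$$\Big(W_0Q+\sum_{i=1}^m W_i\,\delta_{Z_i},\;Z_1,\ldots,Z_m\Big),\tag{3}$$

*where $(W_0,\ldots,W_m)\sim\text{Dirichlet}(\alpha,1,\ldots,1)$ is independent of $(\mathbf p,\mathbf Z)$.*

**Proof.** Observing a label adds one to the corresponding Dirichlet parameter. After $i$ distinct labels, the next is therefore new with probability $(N-i)(\alpha/N)/(\alpha+i)$. This gives (2).

For (3), by symmetry we may condition on $K_i=i$ for $i\le m$, which does not affect $\mathbf Z$. Represent the prior weights as independent Gamma$(\alpha/N)$ variables divided by their sum $G_0$. This sum is Gamma$(\alpha)$ and independent of the weights. The updated weights are obtained by adding independent standard exponentials $G_1,\ldots,G_m$ to the first $m$ variables before normalizing. Take $W_i=G_i/(G_0+\cdots+G_m)$. ∎

### 2.1. From prior to posterior probabilities

An event that is sufficiently rare under (1) has small posterior probability. The change of measure behind this principle goes back to Schwartz (1965) and Barron (1988). In our model, Lemma 1 gives it an explicit form.

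**Lemma 2.** *Suppose $N\ge d$ for all large $n$. There are constants $C,r_0>0$, depending only on $Q_0$ and $\alpha$, with the following property. If $E_n$ are events determined by $(Q,\mathbf X)$, then almost surely, for all large $n$ and all $0<r\le r_0$ with $h_n(r)>0$,*

$$\Pi_n^*(E_n)\le\frac{Cn^2e^{Cnr}}{r^{\alpha+d-1}\,h_n(r)}\;\mathbb P_n(E_n).\tag{4}$$

**Proof.** With $L_n(Q)=\prod_{i\le n}f_Q(X_i)/f_0(X_i)$, Bayes' formula reads

$$\Pi_n^*(E_n)=\frac{\int 1_{E_n}L_n\,d\Pi_n}{\int L_n\,d\Pi_n}.$$

Under $P_0^n$ the numerator has mean $\mathbb P_n(E_n)$. By Markov's inequality and the Borel–Cantelli Lemma, it is almost surely at most $n^2\,\mathbb P_n(E_n)$ for all large $n$.

For the denominator, take $m=d$ in (3) and consider the event

$$|Z_j-z_j|\le r,\qquad W_j\ge(1-r)w_j,\qquad j=1,\ldots,d.\tag{5}$$

Its probability is $h_n(r)\,r^{\alpha+d-1}$. Indeed, $(W_1,\ldots,W_d)$ has density proportional to $(1-\sum_j u_j)^{\alpha-1}$, and the map $u\mapsto(1-r)w+ru$ takes the whole simplex onto the region in (5), multiplying volume by $r^d$ and the density by $r^{\alpha-1}$.

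Near each $z_j$, the gradient of $z\mapsto\log\phi_z(x)$ is bounded by a constant times $1+x^2$. Hence, for a constant $C_1$ and all small $r$, on (5) the measure in (3) belongs to

$$\mathcal G=\{Q: f_Q(x)\ge e^{-C_1r(1+x^2)}f_0(x)\text{ for all }x\}.$$

Thus $\Pi_n(\mathcal G)\ge\mathbb P_n(D_d)\,h_n(r)\,r^{\alpha+d-1}$, and integrating over $\mathcal G$ gives

$$\int L_n\,d\Pi_n\ge\mathbb P_n(D_d)\,h_n(r)\,r^{\alpha+d-1}\exp\Big\{-C_1r\sum_{i=1}^n(1+X_i^2)\Big\}.$$

By (2), $\mathbb P_n(D_d)$ is at least its positive value at $N=d$. By the Strong Law of Large Numbers, the sum is eventually at most a constant times $n$. This proves (4). ∎

## 3. Consistency with Dirichlet$(\alpha/N,\ldots,\alpha/N)$ Weights

**Theorem 1.** *Suppose that $N\ge d$ for all large $n$, and that $\liminf_n h_n(r)>0$ for each $r>0$. Then for each $\epsilon>0$ there is a $c>0$ such that, almost surely, for all large $n$,*

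$$\Pi_n^*\{\|f_Q-f_0\|_1\ge\epsilon\}\le e^{-cn}.$$

For a fixed base measure $H$, the condition on $h_n$ says that each $z_j$ is in the support of $H$. Theorem 6 of Ishwaran and Zarepour (2002) asserts that the posterior probability above tends to zero almost surely under three assumptions:

(a) $H$ has a positive density on a rectangle containing the $z_j$, and $N\to\infty$;

(b) $H\{\tau^{-1/2}\ge n\delta\}$ is exponentially small in $n$ for each $\delta>0$;

(c) $\log N/n\to0$.

Assumption (a) alone implies the hypotheses of Theorem 1, so their theorem follows in full. Log-normal and half-Cauchy priors for the standard deviation, which violate (b), are also covered.

**Proof of Theorem 1.** Fix $0<\eta<\min(1,\epsilon/14)$. Choose a step function within $\mathcal L_1$ distance $\eta$ of the standard normal density, and let $J$ be its finite number of jumps. By translating and rescaling it, we obtain for *every* $z\in\mathcal Y$ a step function $s_z$ with $J$ jumps and $\|\phi_z-s_z\|_1\le\eta$. Put

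$$M=\lceil\eta^2n\rceil,\qquad \ell=\lceil\eta M/J\rceil.$$

*Step 1: few components matter.* Call $Q$ *sparse* if some set $T$ of at most $\ell$ points has $Q(T)\ge1-\eta$. If $Q$ is not sparse, each of $K_2,\ldots,K_{\ell+1}$ differs from its predecessors with conditional probability at least $\eta$. By (2),

$$\Pi_n\{Q\text{ is not sparse}\}\le\eta^{-\ell}\,\mathbb P_n(D_{\ell+1})\le\frac{(\alpha/\eta)^\ell}{\ell!}\le e^{-n}\tag{6}$$

for large $n$, because $\ell\ge\eta^3n/J$ and $\ell!\ge(\ell/e)^\ell$.

*Step 2: finitely many sets detect the distance.* Divide the line into $M$ intervals, or cells, each of $P_0$-probability $1/M$. Let $\mathcal A$ be the family of all $2^M$ unions of cells, and write $\rho(P,P')=\max_{A\in\mathcal A}|P(A)-P'(A)|$.

If $Q$ is sparse, the step function

$$g=\sum_{z\in T}Q\{z\}\,s_z-\sum_{j=1}^d w_j\,s_{z_j}$$

is within $\mathcal L_1$ distance $3\eta$ of $u=f_Q-f_0$. It has at most $J(\ell+d)$ jumps, which is at most $2\eta M$ for large $n$.

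Let $S=\{g>0\}$ and let $A$ be the union of the cells that meet $S$. A cell meeting both $S$ and its complement contains a jump of $g$, so $P_0(A\setminus S)\le2\eta$. Since $\int u=0$ and $u^+\le u1_S+|u-g|$ pointwise,

$$
\begin{aligned}
\tfrac12\|f_Q-f_0\|_1=\int u^+&\le P_Q(S)-P_0(S)+3\eta\\
&\le P_Q(A)-P_0(A)+5\eta\;\le\;\rho(P_Q,P_0)+5\eta.
\end{aligned}\tag{7}
$$

*Step 3: the data estimate the probabilities of these sets.* Let $\hat P_n$ be the empirical distribution of $\mathbf X$. Hoeffding's (1963) inequality states that $P^n\{|\hat P_n(A)-P(A)|>\eta\}\le2e^{-2n\eta^2}$ for every law $P$ and Borel set $A$. Summing over $\mathcal A$,

$$P^n\{\rho(\hat P_n,P)>\eta\}\le2^{M+1}e^{-2n\eta^2}\le4e^{-n\eta^2}.\tag{8}$$

Let $E_n$ be the event that $Q$ is not sparse or $\rho(\hat P_n,P_Q)>\eta$. By (6), and by (8) with $P=P_Q$, we have $\mathbb P_n(E_n)\le5e^{-n\eta^2}$ for large $n$. Lemma 2, with a fixed $r\le r_0$ such that $Cr\le\eta^2/2$, gives

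$$\Pi_n^*(E_n)=O(n^2e^{-n\eta^2/2})\quad\text{almost surely}.$$

By (8) with $P=P_0$ and the Borel–Cantelli Lemma, almost surely $\rho(\hat P_n,P_0)\le\eta$ for all large $n$. Outside $E_n$, the measure $Q$ is then sparse with $\rho(P_Q,P_0)\le2\eta$, and (7) gives $\|f_Q-f_0\|_1\le14\eta<\epsilon$. Take $c=\eta^2/3$. ∎

**Remark 1.** Each step has precedents. Discarding small Dirichlet weights is the idea behind the stick-breaking sieves of Shen, Tokdar and Ghosal (2013) and Canale and De Blasi (2017). Those sieves must also cover the possible means and variances, which Step 2 makes unnecessary. Comparing densities on unions of intervals, and approximating mixtures by step functions one component at a time, are familiar in density estimation (Devroye and Lugosi (2001), Chan, Diakonikolas, Servedio and Sun (2013)). Bariletto, Flores and Walker (2025) use a related count of oscillations to obtain posterior consistency for normal mixtures with a fixed number of components. Partitions with order $n$ cells, as in Step 3, were used by Barron (1988, 1989). The simplification comes from combining these ideas with Lemma 1, which supplies both of the required prior estimates uniformly in $N$.

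### 3.1. The mixing distribution

Theorem 7 of Ishwaran and Zarepour (2002) passes from the density to the mixing distribution. Its proof uses their Theorem 2, according to which $Q_0$ is identified by a moment condition on

$$\psi(\mu,\tau)=\exp\{\mu^2/[2(\tau^*-\tau)]\},$$

where $\tau^*$ is the smallest true variance. There is a difficulty with this step. The distributions

$$Q_0=\tfrac12\delta_{(0,1)}+\tfrac12\delta_{(0,3)},\qquad Q_1=\tfrac12\delta_{(0,1)}+\tfrac12\,\mathrm N(0,1)\otimes\delta_2$$

have the same mixture density. Moreover $\int\psi\,dQ_1\le\int\psi\,dQ_0$, whatever value is assigned to $\psi$ at the common atom $(0,1)$. The moment condition therefore cannot admit $Q_0$ and exclude $Q_1$.

We use a different argument. Any competing representation of $f_0$ has infinite support. To approximate it closely, the prior must tune many weights at once, and this is unlikely. Let $F_Q$ and $F_0$ be the distribution functions of $P_Q$ and $P_0$, and let $\|\cdot\|$ be the norm of $\mathcal L_2(P_0)$. The next two results are proved in the Appendix.

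**Lemma 3.** *For each weak open neighborhood $U$ of $Q_0$ and each integer $m\ge1$, there is a constant $C'$, not depending on $N$ or $H_n$, such that*

$$\Pi_n\{Q\notin U,\ \|F_Q-F_0\|\le t\}\le C't^m\qquad\text{for all }t>0.$$

**Theorem 2.** *Suppose that, for some $b>0$ and all large $n$,*

$$N\ge d\qquad\text{and}\qquad h_n(1/n)\ge n^{-b}.\tag{9}$$

*Then $\Pi_n^*(U)\to1$ almost surely for each weak open neighborhood $U$ of $Q_0$.*

The bound on $h_n$ holds if the $H_n$ have densities bounded below by a common positive constant on a fixed rectangle containing the $z_j$. It also holds for any fixed $H$ whose density is continuous and positive at each $z_j$. No tail or moment condition is needed.

**Remark 2.** Theorem 2 replaces Theorem 7 of Ishwaran and Zarepour (2002) but does not formally contain it, because positivity of the density does not imply (9).

Some lower bound is necessary when $H_n$ varies. Take $Q_0=\delta_{(0,1)}$ and $N=n$. Let $H_n$ mix the uniform laws on $[-1,1]\times[1,3]$ and $[-1,1]\times[2,3]$, with weight $e^{-n^2}$ on the first. Each $H_n$ has a positive density on the first rectangle, and their tail conditions hold. The prior probability of any atom with $\tau<2$ is at most $ne^{-n^2}$, while likelihood ratios within the model are almost surely $e^{O(n)}$, uniformly. The posterior is therefore inconsistent. We do not settle consistency for the mixing distribution when $H$ is fixed and its density, although positive, is so small near a true atom that (9) fails.

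**Remark 3.** Comparing a polynomial lower bound for the marginal likelihood with the prior mass of unwanted configurations is the strategy of Rousseau and Mengersen (2011) for overfitted mixtures of fixed order. Ascolani (2026) applies it to Dirichlet process location mixtures on a compact parameter set and obtains rates. Lemma 3 makes the comparison possible in the location-scale model, where the mixing distribution is not identified.

## 4. Appendix: Proofs

**Proof of Lemma 3.** Enlarge $\mathcal Y$ to $\bar{\mathcal Y}=\mathbb R\times[0,\infty)$, treating a normal law with variance zero as a point mass. Let $\Phi_z$ be the corresponding distribution function and put $v_z=\Phi_z-F_0$. By dominated convergence, $z\mapsto v_z$ is a bounded continuous map from $\bar{\mathcal Y}$ to $\mathcal L_2(P_0)$.

The $\Phi_z$ are linearly independent, by the argument of Teicher (1963). A finite linear relation in $\mathcal L_2(P_0)$ holds everywhere, by right continuity and $f_0>0$. It thus gives a relation among the moment generating functions $\exp(\mu s+\tau s^2/2)$. This is impossible, since the term with the lexicographically largest $(\tau,\mu)$ dominates as $s\to\infty$.

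Let $\Delta(y_1,\ldots,y_m)$ be the volume of the parallelepiped spanned by $v_{y_1},\ldots,v_{y_m}$, that is, the square root of their Gram determinant. It is bounded and continuous, so

$$V(Q)=\int\Delta\,dQ^m$$

is weakly continuous on the distributions over $\bar{\mathcal Y}$. If $V(Q)=0$, then $\Delta$ vanishes at all $m$-tuples of support points of $Q$. The $v_z$ at these points then span a space of dimension less than $m$, and linear independence forces $Q$ to have finite support.

*A lower bound for $V$.* We claim that there is a $\kappa>0$ such that, for distributions $Q$ on $\mathcal Y$,

$$Q\notin U\ \text{ and }\ \|F_Q-F_0\|\le\kappa\quad\Longrightarrow\quad V(Q)\ge\kappa.\tag{10}$$

Otherwise there are $Q_i\notin U$ with $\|F_{Q_i}-F_0\|\to0$ and $V(Q_i)\to0$. Since distribution functions are monotone and $f_0>0$, it follows that $P_{Q_i}\to P_0$ weakly.

A normal law with $|\mu|>R$ or $\tau>4R^2$ gives mass at least $1/2$ to $\{|x|>R\}$. Hence

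$$Q_i\{|\mu|>R\text{ or }\tau>4R^2\}\le2P_{Q_i}\{|x|>R\},$$

and $(Q_i)$ is tight on $\bar{\mathcal Y}$. A subsequential limit $Q_\infty$ satisfies $P_{Q_\infty}=P_0$ and $V(Q_\infty)=0$. It therefore has finite support, and equals $Q_0$ by linear independence. As $\mathcal Y$ is open in $\bar{\mathcal Y}$, the Portmanteau Theorem shows that the subsequence also converges to $Q_0$ weakly on $\mathcal Y$. This contradicts $Q_i\notin U$ and proves (10).

*An upper bound for the mean of $V$.* With expectations taken under the prior, put

$$I(t)=E\big[V(Q);\ \|F_Q-F_0\|\le t\big]=E\big[\Delta(Z_{K_1},\ldots,Z_{K_m});\ \|F_Q-F_0\|\le t\big].$$

The last integrand vanishes outside $D_m$, so $I(t)=0$ if $m>N$. Otherwise Lemma 1 gives, with $\Delta=\Delta(Z_1,\ldots,Z_m)$,

$$I(t)\le E\Big[\Delta;\ \Big\|W_0(F_Q-F_0)+\sum_{i=1}^mW_iv_{Z_i}\Big\|\le t\Big].$$

Write $W_i=G_i/G$ as in the proof of Lemma 1. The sum $G=G_0+\cdots+G_m$ is Gamma$(\alpha+m)$ and independent of $(W,\mathbf p,\mathbf Z)$. Let $\gamma>0$ be the probability that $G\le1$. Restricting to that event,

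$$\gamma I(t)\le E\Big[\Delta;\ \Big\|G_0(F_Q-F_0)+\sum_{i=1}^mG_iv_{Z_i}\Big\|\le t\Big].\tag{11}$$

Condition on $(\mathbf p,\mathbf Z,G_0)$ and suppose $\Delta>0$. The exponential vector $(G_1,\ldots,G_m)$ has density at most one. The linear map $a\mapsto\sum_i a_iv_{Z_i}$ multiplies $m$-dimensional volume by $\Delta$, and a ball of radius $t$ meets its range in a set of volume at most $(2t)^m$. The conditional probability of the event in (11) is thus at most $(2t)^m/\Delta$. Consequently $I(t)\le(2t)^m/\gamma$.

For $t\le\kappa$, (10) bounds the probability in the lemma by $I(t)/\kappa$. For $t>\kappa$, it is at most $1\le(t/\kappa)^m$. Take $C'=\max\{2^m/(\gamma\kappa),\kappa^{-m}\}$. ∎

**Proof of Theorem 2.** Let $\hat F_n$ be the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that, for an i.i.d. sample of size $n$ from any distribution function $F$, the event $\sup_x|\hat F_n(x)-F(x)|>t$ has probability at most $2e^{-2nt^2}$. Put $t_n=n^{-1/3}$ and

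$$E_n=\{\|\hat F_n-F_Q\|>t_n\}\cup\{Q\notin U,\ \|F_Q-F_0\|\le2t_n\}.$$

By this inequality and Lemma 3, $\mathbb P_n(E_n)=O(n^{-m/3})$ for every $m$. Lemma 2 with $r=1/n$, together with (9), gives almost surely

$$\Pi_n^*(E_n)=O(n^{\alpha+d+1+b-m/3}),$$

which tends to zero when $m$ is chosen large enough.

The same inequality and the Borel–Cantelli Lemma show that almost surely $\|\hat F_n-F_0\|\le t_n$ for all large $n$. Outside $E_n$ we then have $\|F_Q-F_0\|\le2t_n$, and hence $Q\in U$. ∎
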